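\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mtv}{\boldsymbol{\delta}}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\dn}[1]{\nrm{#1}_\diamond}
\newcommand{\tv}[1]{\nrm{#1}_{\textup{\tiny\textsf{TV}}}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Dpar}{D_{\mathrm{par}}}
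\newcommand{\Dada}{D_{\mathrm{ada}}}
\newcommand{\Dgen}{D_{\mathrm{gen}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{On the tensorization of the diamond distance:\\
adaptivity improves the bias by at most a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can one distinguish two sequences $\cN_1,\ldots,\cN_n$ and
$\cM_1,\ldots,\cM_n$ of finite-dimensional quantum channels, given one use of
each channel? We show that the optimal bias is $\min\set{1,\tau}$ up to
universal constants, where $\tau$ solves a scalar equation involving only the
diamond norms of complex combinations of $\cN_j$ and $\cM_j$. The same formula
governs parallel strategies, adaptive strategies, and strategies with
indefinite causal order. Thus neither adaptivity nor indefinite causal order
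improves the bias by more than a universal factor. The formula extends to
composite hypotheses in which each channel ranges over a compact convex set;
this appears to be new even for products of probability distributions. We
deduce that distinguishing two distinct channels with success probability $3/4$
takes $\Theta\big(1/(\dn{\cN+\ii\cM}-\sqrt2)\big)$ uses. We also determine, up
to universal constants, the minimax error of estimating an affine functional
over any compact convex set of channels.
\end{abstract}

\section{Introduction}

The variational distance between two product measures records how the evidence
from several independent observations adds up. \citet{Kon25} showed that it
lies between $c\min\set{1,\nrm{\mtv}_2}$ and $\nrm{\mtv}_1$, where $\mtv$ is the
sequence of marginal distances, and asked for a tractable expression that is
accurate up to constants. Such expressions were recently found by
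\citet{AKVZ26} and, for Bernoulli products, by \citet{Smi26}.

Often, however, each factor is a device that responds to an input of our
choosing. The evidence then depends on how the devices are wired together. We
may feed them all at once, or let each input depend on earlier outputs. For
quantum devices we may also entangle the inputs, carry quantum memory from one
use to the next, or leave the order of the uses indefinite. Adaptivity and
indefinite order are known to give strict improvements \citep{HHLW10,BMQ21}. To
our knowledge it has been open whether these improvements can be bounded by a
constant factor, and how many uses are needed, up to constants, to tell two
given quantum channels apart. We answer both questions with one tensorization
formula.

\paragraph{Notation.}
All Hilbert spaces are finite-dimensional, and $\ii=\sqrt{-1}$. For a linear
map $\Phi$ from operators on $A$ to operators on $B$, the Choi matrix and the
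diamond norm are
\[
J(\Phi)=\sum_{k,l}\Phi(\kb kl)\otimes\kb kl,
\qquad
\dn{\Phi}=\max_{\nrm{X}_1\le1}\nrm{(\Phi\otimes\id_R)(X)}_1 .
\]
Here $\nrm{X}_1$ is the trace norm, $X$ need not be Hermitian, and $R$ is any
space with $\dim R\ge\dim A$. A {\em channel} is a completely positive
trace-preserving map. States are channels with $\dim A=1$, and distributions are
diagonal states. We write $a\asymp b$ if $cb\le a\le Cb$ for universal
constants $c,C>0$.

A {\em strategy} uses each of $n$ unknown channels $\Psi_j$, from $A_j$ to
$B_j$, once and answers $+1$ or $-1$. It is {\em parallel} if it applies
$\Psi_1\otimes\cdots\otimes\Psi_n\otimes\id$ to a state and measures the result.
It is {\em adaptive} if it is an arbitrary quantum circuit with one call to each
$\Psi_j$. A {\em general} strategy is any pair of matrices $T_+,T_-\succeq0$
such that the two answer probabilities $\tr[T_\pm\bigotimes_jJ(\Psi_j)]$ sum to
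$1$ for all channels $\Psi_1,\ldots,\Psi_n$. General strategies include the
adaptive ones \citep{CDP08} and all processes with indefinite causal order
\citep{OCB12,BMQ21}. The expected answer is the multilinear form
\begin{equation}\label{eq:S}
S(\Psi_1,\ldots,\Psi_n)=\tr\Big[(T_+-T_-)\bigotimes_{j=1}^nJ(\Psi_j)\Big].
\end{equation}

For two sequences of channels $\cN_{1:n}$ and $\cM_{1:n}$, the {\em bias} of a
strategy is $\frac12(S(\cN_{1:n})-S(\cM_{1:n}))$. Under equal priors, bias
$\beta$ means success probability $(1+\beta)/2$. The optimal biases in the three
classes are denoted by
\[
\tfrac12\dn{\cN_1\otimes\cdots\otimes\cN_n-\cM_1\otimes\cdots\otimes\cM_n}
=\Dpar\le\Dada\le\Dgen .
\]
For distributions, all three equal the variational distance between the
products.

Define the {\em profile} of a pair of channels by
\begin{equation}\label{eq:phi}
\phi_{\cN,\cM}(r)=\dn{\frac{\cN+\cM}2+\ii r\,\frac{\cN-\cM}2}-1,
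\qquad r\ge0.
\end{equation}
For $n$ pairs, put $\phi_j=\phi_{\cN_j,\cM_j}$ and
\begin{equation}\label{eq:tau}
\tau=\inf\Big\{t>0:\ \sum_{j=1}^n\phi_j(1/t)\le1\Big\}.
\end{equation}
Each $\phi_j(r)$ is the value of a semidefinite program involving only the
$j$th pair. Our main result is that these values determine all three biases.

\begin{theorem}\label{thm:main}
For any two sequences of channels $\cN_{1:n}$ and $\cM_{1:n}$,
\[
\tfrac1{17}\min\set{1,\tau}\;\le\;\Dpar\;\le\;\Dada\;\le\;\Dgen\;\le\;
7\min\set{1,\tau}.
\]
In particular, $\Dgen\le119\,\Dpar$. The lower bound is also achieved by an
adaptive strategy that retains only one qubit between uses.
\end{theorem}

We have not optimized the constants. With $\delta_j=\frac12\dn{\cN_j-\cM_j}$,
Lemma~\ref{lem:profile}(a) below gives
$\nrm{\mtv}_2/\sqrt3\le\tau\le\nrm{\mtv}_1$, so $\tau$ locates the distance
within the range found by \citet{Kon25}. By the triangle inequality, $\tau$
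cannot increase if every $\cN_j$ is replaced by $\frac1n\sum_k\cN_k$ and every
$\cM_j$ by $\frac1n\sum_k\cM_k$ (assuming all act between the same spaces).
Hence the homogenization inequality of \citet{Kon26} extends to quantum states
and channels.

The formula also holds when the channels are only partly known. Let $\fA_j$ and
$\fB_j$ be nonempty compact convex sets of channels from $A_j$ to $B_j$. A
strategy has {\em uniform bias} $\beta$ if $S\ge\beta$ on
$\fA_1\times\cdots\times\fA_n$ and $S\le-\beta$ on
$\fB_1\times\cdots\times\fB_n$. Put
\[
\phi_{\fA,\fB}(r)=\min_{\cN\in\fA,\ \cM\in\fB}\phi_{\cN,\cM}(r).
\]

\begin{theorem}\label{thm:convex}
Let $\fA_j,\fB_j$ be nonempty, compact and convex, and define $\tau$ by
\eqref{eq:tau} with $\phi_j=\phi_{\fA_j,\fB_j}$. Some parallel strategy has
uniform bias $\frac1{200}\min\set{1,\tau}$. No general strategy has uniform bias
greater than $7\min\set{1,\tau}$.
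\end{theorem}

So a single parallel test works for all the allowed sequences, and its bias is
within a constant factor of what any strategy can achieve on the hardest pair.
For compact convex sets of distributions on finite sets, this reads as follows.
If $\mu$ is any mixture of products $\bigotimes_jP_j$ with $P_j\in\fA_j$, and
$\nu$ is any mixture of products $\bigotimes_jQ_j$ with $Q_j\in\fB_j$, then
\begin{equation}\label{eq:lecam}
\tv{\mu-\nu}\;\ge\;\frac1{1400}\;
\min_{P_j\in\fA_j,\ Q_j\in\fB_j}
\tv{P_1\otimes\cdots\otimes P_n-Q_1\otimes\cdots\otimes Q_n}.
\end{equation}

We next turn to repeated uses of one channel. For disjoint $\fA$ and $\fB$, let
$n_{\mathrm{par}}(\beta)$ be the least $n\ge1$ for which a parallel strategy,
given $n$ uses of any $\Psi\in\fA\cup\fB$, identifies the set containing $\Psi$
with probability at least $(1+\beta)/2$. Define $n_{\mathrm{ada}}$ and
$n_{\mathrm{gen}}$ likewise.

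\begin{theorem}\label{thm:query}
For disjoint nonempty compact convex sets of channels $\fA,\fB$ and
$0<\beta\le\frac12$,
\[
n_{\mathrm{par}}(\beta)\asymp n_{\mathrm{ada}}(\beta)\asymp
n_{\mathrm{gen}}(\beta)\asymp\max\set{1,\frac1{\phi_{\fA,\fB}(1/\beta)}}.
\]
In particular, for two distinct channels and $\beta=\frac12$, all three are
\[
\asymp\ \frac1{\dn{\cN+\ii\cM}-\sqrt2}.
\]
For error probability $0<\eps\le\frac14$, we have
$n_{\mathrm{par}}(1-2\eps)\le C\log(1/\eps)\,n_{\mathrm{gen}}(1-2\eps)$ with $C$
universal.
\end{theorem}

Thus
\[
h(\cN,\cM):=\phi_{\cN,\cM}(1)=\tfrac1{\sqrt2}\dn{\cN+\ii\cM}-1
\]
does for channels what the squared Hellinger distance does for distributions.
The analogy carries over to estimation. Let $f$ be a real affine function on a
nonempty compact convex set of channels $\fC$. Let $R_n$ be the infimum of all
$\eps$ for which some strategy with $n$ uses and finitely many real answers
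estimates $f(\Psi)$ within $\eps$ with probability at least $3/4$, for every
$\Psi\in\fC$.

\begin{theorem}\label{thm:est}
For such $f$ and $\fC$, both for adaptive and for general strategies, and for
all $n\ge1$,
\[
R_n\asymp\max\set{f(\cN)-f(\cM):\ \cN,\cM\in\fC,\ h(\cN,\cM)\le1/n}.
\]
\end{theorem}

Known examples limit how far these results can be strengthened. First, the
factor $\log(1/\eps)$ in Theorem~\ref{thm:query} is necessary. The channels of
\citet{HHLW10} are perfectly distinguishable with two adaptive uses, while $n$
parallel uses leave an error of at least $\ee^{-O(n)}$ \citep{SHW22}. Second,
convexity cannot be dropped. One use distinguishes the identity on
$\mathbb{C}^N$ from the sign flip of a known basis vector, but an unknown basis
vector requires $\Omega(\sqrt N)$ adaptive uses \citep{BBBV97}. Third, parallel
strategies need entanglement between their inputs. For the qubit unitaries
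$\mathrm{diag}(1,\ee^{\pm\ii/n})$, an entangled input gives bias $\sin1$, while
product inputs give at most $\sqrt{1-\cos^{2n}(1/n)}\le n^{-1/2}$.

\paragraph{Open problem.}
Theorem~\ref{thm:query} determines the number of uses when the error
probability is at least $1/4$. We ask whether a formula involving a single use
of each channel determines $n_{\mathrm{ada}}(1-2\eps)$ up to constants,
uniformly as $\eps\to0$. The exact supremum of $\Dada/\Dpar$ is also unknown to
us.

\paragraph{Related work.}
For distributions $P,Q$, we have
$1+\phi_{P,Q}(r)=\mathbb{E}\sqrt{1+r^2U^2}$, where $U=(P-Q)/(P+Q)$ is evaluated
at a sample from $(P+Q)/2$. In this case Theorem~\ref{thm:main} is equivalent to
Theorem~1.2 of \citet{AKVZ26} on finite sets. Their proof uses the
Marcinkiewicz--Zygmund inequality and Lata{\l}a's moment estimates.
\citet{HMNW26} study multiplicative approximation of the trace distance between
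product quantum states. Neither setting has inputs, so adaptivity does not
arise. The Hellinger counterpart of \eqref{eq:lecam} is a classical theorem of
Le Cam and Birg\'e \citep[Chapter 16]{LeCam86}; converting it to total variation
squares the minimum on the right-hand side. Theorem~\ref{thm:est} is a channel
version of the theorem of \citet{DL91}, and we follow their reduction from
estimation to testing.

Parallel strategies are exactly optimal for two unitaries \citep{CDP08}. They
are asymptotically optimal for the error exponents of classical channels
\citep{Hay09}, for the Stein exponent of quantum channels \citep{FFRS20}, and for
the Fisher information of a one-parameter family \citep{ZJ21,KGAD23}. In these
limits the channels are fixed as $n$ grows. \citet{BDSW24} give a finite-$n$
parallelization for asymmetric testing, with a channel-dependent overhead.
\citet{NW25} bound the number of uses in terms of channel fidelities and
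characterize it for classical and classical--quantum channels.

Our upper bound is a complex-analytic variant of the polynomial method
\citep{BBCMW01}. The growth of $\nrm{x+zy}$ in a complex parameter $z$ is the
subject of the theory of complex convexity \citep{DGT84}. The idea of converting
a channel into a dephasing qubit appears in quantum metrology \citep{ZJ21}. The
two-step plan of reducing to two-level systems and then symmetrizing follows
\citet{Kon25}.

\section{Proofs}

\subsection{Complex combinations, the profile, reduction to qubits}

Channels have diamond norm $1$ \citep[Chapter 3]{Wat18}. The conjugate-linear
involution $\Phi^\#(X)=\Phi(X^*)^*$ preserves the diamond norm and fixes every
channel. We also need the following standard characterization. For $\lambda>0$,
we have $\dn{\Phi}\le\lambda$ if and only if there are channels $\Psi_0,\Psi_1$
with
\begin{equation}\label{eq:block}
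\begin{pmatrix}\lambda J(\Psi_0)&J(\Phi)\\ J(\Phi)^*&\lambda J(\Psi_1)\end{pmatrix}
\succeq0 .
\end{equation}
This is the dual semidefinite program of \citet{Wat13}, with the diagonal blocks
rescaled and padded to have partial trace $\lambda I$; see also
\citet[Theorem 8.3]{Pau02}.

The form \eqref{eq:S} makes sense for arbitrary linear maps.

\begin{lemma}\label{lem:multi}
For every general strategy and all linear maps $\Phi_j$,
\[
|S(\Phi_1,\ldots,\Phi_n)|\le\prod_{j=1}^n\dn{\Phi_j}.
\]
\end{lemma}
\begin{proof}
By homogeneity, assume $\dn{\Phi_j}=1$ for all $j$. Take the tensor product of
the $n$ matrices \eqref{eq:block}, and keep only the block rows and columns
indexed by $0^n$ and $1^n$. This gives
\[
\begin{pmatrix}J_0&J\\J^*&J_1\end{pmatrix}\succeq0,
\qquad J=\bigotimes_jJ(\Phi_j),
\]
where $J_0$ and $J_1$ are tensor products of Choi matrices of channels. Applying
the positive functional $\tr[T_\pm\,\cdot\,]$ to each block yields a positive
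semidefinite $2\times2$ matrix. Hence
$|\tr T_\pm J|\le\frac12(\tr T_\pm J_0+\tr T_\pm J_1)$. Summed over the two
signs, the right-hand side equals $1$.
\end{proof}

From now on we write $\cE=(\cN+\cM)/2$ and $\Delta=(\cN-\cM)/2$, with subscripts
when needed.

\begin{lemma}\label{lem:profile}
Let $\phi=\phi_{\cN,\cM}$, $\delta=\dn{\Delta}\le1$ and $r\ge0$. Then:
\begin{enumerate}
\item[(a)] $\phi$ is $1$-Lipschitz and
$\sqrt{1+r^2\delta^2}-1\le\phi(r)\le r\delta$;
\item[(b)] $\gamma\phi(r)\le\phi(\gamma r)\le\gamma^2\phi(r)$ for all
$\gamma\ge1$;
\item[(c)] $\dn{\cE+z\Delta}\le1+\phi(r)$ for all complex $z$ with
$|z|\le r/\sqrt5$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The Lipschitz property and the upper bound follow from the triangle
inequality. An optimal one-use test maps $\cE$ to a vector $(m,1-m)$ and
$\Delta$ to $(\delta/2,-\delta/2)$. Therefore
\[
1+\phi(r)\ge|m+\ii r\delta/2|+|1-m-\ii r\delta/2|\ge|1+\ii r\delta|.
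\]

(b) The first inequality holds because $\phi$ is convex and $\phi(0)=0$. For the
second, let $E=J(\cE)$ and $D=J(\Delta)$. In \eqref{eq:block}, take
$\Phi=\cE+\ii r\Delta$ and $\lambda=1+\kappa$ with $\kappa\ge0$. Write the two
diagonal blocks as $E+C\pm G$, and conjugate by the $2\times2$ Hadamard matrix.
We find that $\phi(r)\le\kappa$ if and only if there are Hermitian $C,G$ with
\begin{equation}\label{eq:sdp}
\begin{pmatrix}2E+C&G-\ii rD\\G+\ii rD&C\end{pmatrix}\succeq0,
\qquad \tr_BC=\kappa I,\qquad\tr_BG=0 .
\end{equation}
Fix a solution with $\kappa=\phi(r)$, and note that $C\succeq0$. Multiply the
second block row and column by $\gamma$, and add $(\gamma^2-1)C$ to the upper
left block. This shows that $(\gamma^2C,\gamma G)$ solves \eqref{eq:sdp} with
parameters $\gamma r$ and $\gamma^2\kappa$.

(c) Compressing the same solution along the vectors $(1,\pm\ii)$ gives
$E+C\pm rD\succeq0$. Thus $E\pm rD=(E+C\pm rD)-C$ expresses $\cE\pm r\Delta$ as
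$1+\kappa$ times a channel minus $\kappa$ times a channel. So
$\dn{\cE\pm r\Delta}\le1+2\kappa$, and averaging with $\cE$ gives
$\dn{\cE\pm\frac r2\Delta}\le1+\kappa$. The involution $\#$ gives
$\dn{\cE\pm\ii r\Delta}=1+\kappa$. By convexity, the bound holds on the rhombus
with vertices $\pm r/2$ and $\pm\ii r$, whose inradius is $r/\sqrt5$.
\end{proof}

The Lipschitz property and part (b) pass to the minimum $\phi_{\fA,\fB}$. In
particular, all profiles are continuous and nondecreasing. In the settings of
both Theorem~\ref{thm:main} and Theorem~\ref{thm:convex}, it follows that for
$t>0$,
\begin{equation}\label{eq:iff}
\tau\ge t\quad\Longleftrightarrow\quad\sum_j\phi_j(1/t)\ge1 .
\end{equation}

A {\em probe} is a complex function $w$ on channels that is the restriction of a
linear functional $\ell$ with $|\ell(\Phi)|\le\dn{\Phi}$ for all $\Phi$. Probes
take values in the closed unit disc. For $|z|\le1$, let $\cD_z$ be the qubit
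channel that fixes $\kb00$ and $\kb11$, multiplies $\kb10$ by $z$, and
multiplies $\kb01$ by $\bar z$.

\begin{lemma}[reduction to qubits]\label{lem:qubit}
For every probe $w$, there is a procedure that, for each channel $\Psi$,
implements $\cD_{w(\Psi)}$ by an encoding, one use of $\Psi$, and a decoding.
The procedure does not depend on $\Psi$.

The probes form a convex set containing the constant $1$. If $w$ is a probe and
$|\eta|\le1$, then so are
\[
\eta w,\qquad\bar w,\qquad\frac{1+\re w}2+\eta\,\frac{1-\re w}2 .
\]
\end{lemma}
\begin{proof}
Call $\ell$ elementary if
$\ell(\Phi)=\tr[U(\Phi\otimes\id_R)(\kb{\psi_1}{\psi_0})]$ for unit vectors
$\psi_0,\psi_1$ and a unitary $U$, with $R\cong A$. The elementary functionals
form a compact set, and the maximum of $\re\ell(\Phi)$ over this set is
$\dn\Phi$. Hence its convex hull is the whole dual unit ball.

For elementary $\ell$, encode $\ket x\mapsto\ket x\ket{\psi_x}$ for
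$x\in\set{0,1}$. Then apply $\Psi$, apply $U$ controlled on the qubit, and
discard everything except the qubit. This implements $\cD_{\ell(\Psi)}$. Convex
combinations are implemented by choosing the elementary functional at random.

Convexity and closure under multiplication by $\eta$ are clear. The constant $1$
comes from $\Phi\mapsto\tr\Phi(\rho)$ for a fixed state $\rho$, and $\bar w$
comes from $\Phi\mapsto\overline{\ell(\Phi^\#)}$. For the last expression, we may
assume by convexity that $w$ is elementary. Run the procedure on $\ket+$ and
measure in the basis $\ket\pm$. The outcome probabilities $(1\pm\re w(\Psi))/2$
have the form $\tr[M_\pm(\Psi\otimes\id)(\rho)]$, where $\rho$ is a state,
$M_\pm\succeq0$ and $M_++M_-=I$. Since $M_+$ and $M_-$ commute, $M_++\eta M_-$
has operator norm at most $1$, as required.
\end{proof}

Given $n$ probes, we may perform all the encodings first and all the decodings
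last. A parallel strategy for the resulting qubit channels is therefore a
parallel strategy for the original channels.

\subsection{Symmetrization}

For composite hypotheses we need one probe that maps the two sets to opposite
sides of the real axis. Moreover, the loss in its real part must be controlled
by the size of its imaginary part.

\begin{lemma}[symmetrization]\label{lem:sym}
Let $\fA,\fB$ be nonempty compact convex sets of channels, let $r\ge1$, and put
$\kappa=\phi_{\fA,\fB}(r)$. There is a probe $v=1-a+\ii b$, with $a$ and $b$
real-valued, such that
\[
b\ge\frac\kappa{3r}\ \text{ on }\fA,\qquad
b\le-\frac\kappa{3r}\ \text{ on }\fB,\qquad
0\le a\le\min\set{1,2r|b|}\ \text{ on }\fA\cup\fB .
\]
\end{lemma}
\begin{proof}
Apply the minimax theorem to $\re\ell(\cE-\ii r\Delta)$, which is affine in
$(\cN,\cM)\in\fA\times\fB$ and in $\ell$ in the dual unit ball. We obtain a probe
$w$ such that, for all $\cN\in\fA$ and $\cM\in\fB$,
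\[
\big[\re w(\cN)+r\im w(\cN)-1-\kappa\big]
+\big[\re w(\cM)-r\im w(\cM)-1-\kappa\big]\ge0 .
\]
Let $ry$ be the minimum of the first bracket over $\fA$, and put $g=\im w-y$.
Then
\begin{equation}\label{eq:wedge}
rg\ge\kappa+1-\re w\ \text{ on }\fA,\qquad
-rg\ge\kappa+1-\re w\ \text{ on }\fB .
\end{equation}
The right-hand sides are nonnegative. So $y$ lies between two values of $\im w$,
and $|y|\le1$.

It remains to remove the offset $y$. Let $x=\sqrt{1-y^2}$, and define real
functions $s,\vartheta$ by $w_1=(x-\ii y)w=1-s+\ii\vartheta$. Then
\begin{equation}\label{eq:s}
0\le s\le2,\qquad g=x\vartheta-ys,\qquad s=x(x-\re w)-yg .
\end{equation}
By Lemma~\ref{lem:qubit}, both $w_1$ and $w_2=1-\frac s2-\ii\sgn(y)\frac s2$ are
probes. Since $x+2|y|\le3$, so is
\[
v=1+\frac x3(w_1-1)+\frac{2|y|}3(w_2-1)
=1-\frac{(x+|y|)s}3+\ii\,\frac g3 .
\]
Thus $b=g/3$, and the bounds on $b$ follow from \eqref{eq:wedge}. Also
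$a=(x+|y|)s/3$ lies in $[0,2\sqrt2/3]$. Finally, on $\fA\cup\fB$,
\eqref{eq:wedge}, \eqref{eq:s} and $r\ge1$ give
\[
s\le x(1-\re w)+|y||g|\le(x+|y|)\,r|g| .
\]
Therefore $a\le(x+|y|)^2r|b|\le2r|b|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound, fix a general strategy and $t>\tau$. Consider the
polynomial
\[
p(z)=S(\cE_1+z\Delta_1,\ldots,\cE_n+z\Delta_n).
\]
The bias is $\frac12(p(1)-p(-1))$. By Lemmas~\ref{lem:multi}
and~\ref{lem:profile}(c),
\[
|p(z)|\le\prod_j\big(1+\phi_j(1/t)\big)\le\ee
\qquad\text{for }|z|\le\frac1{\sqrt5\,t}.
\]
The odd part of $p$ obeys the same bound and vanishes at $0$. If
$\sqrt5\,t\le1$, the Schwarz lemma bounds its modulus at $z=1$ by
$\ee\sqrt5\,t\le7t$. Otherwise the bias is at most $1\le7t$. Letting
$t\downarrow\tau$ gives $\Dgen\le\min\set{1,7\tau}$.

For the lower bound, assume $\tau>0$ and put $r=1/\tau$. Choose $\ell_j$ in the
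dual unit ball with $|\ell_j(\cE_j+\ii r\Delta_j)|=1+\phi_j(r)$. The
corresponding probe $w_j$ takes the value $a_j+b_j$ at $\cN_j$ and $a_j-b_j$ at
$\cM_j$, where $a_j=\ell_j(\cE_j)$ and $b_j=\ell_j(\Delta_j)$. After multiplying
$\ell_j$ by a phase, we have $a_j\in[0,1]$, and so
\[
r|b_j|\ge\phi_j(r)+(1-a_j).
\]
Replacing $w_j$ by $\bar w_j$ preserves this inequality, so we may also assume
$\im b_j\ge0$. Put $\sigma=\sum_j|b_j|$. By \eqref{eq:iff},
\[
\sigma\ge\tau,\qquad\sum_j(1-a_j)\le\sigma/\tau .
\]
Since $|b_j|\le(\re b_j)_++(-\re b_j)_++\im b_j$, some
$\zeta\in\set{1,-1,-\ii}$ satisfies $\sum_j(\re\zeta b_j)_+\ge\sigma/3$.

Let $u=\frac12\min\set{1,\tau}$ and $\theta=u/\sigma\le\frac12$. If
$\re\zeta b_j>0$, put $w_j'=1-\theta+\theta w_j$; otherwise put $w'_j=1$. The
values $a_j'\pm b_j'$ of these probes satisfy $a_j'\in[0,1]$,
$\re\zeta b_j'\ge0$, and
\[
\sum_j(1-a_j')\le\frac12,\qquad
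\sum_j|b_j'|\le u,\qquad
\sum_j\re\zeta b_j'\ge\frac u3 .
\]

Use Lemma~\ref{lem:qubit} with the probes $w_j'$, and send the $n$ qubits of
$(\ket{0^n}+\ket{1^n})/\sqrt2$ through the resulting channels in parallel.
Perform the measurement $\frac12(I\pm O)$, where
$O=\zeta\kb{0^n}{1^n}+\bar\zeta\kb{1^n}{0^n}$. The expected answer is
$\re\big[\zeta\prod_jw_j'(\Psi_j)\big]$. Passing a single qubit $\ket+$ through
the $n$ qubit channels in turn gives the same expected answer, and this retains
only one qubit between uses. In both cases the bias is
\[
\re\Big[\zeta\sum_{\substack{L\subseteq\set{1,\ldots,n}\\|L|\text{ odd}}}\
\prod_{j\in L}b_j'\prod_{j\notin L}a_j'\Big].
\]
Every product of distinct $a_j'$ is at least $1-\sum_j(1-a_j')\ge\frac12$, so the
terms with $|L|=1$ contribute at least $u/6$. The remaining terms have total
modulus at most $\sinh u-u$, which is at most $0.043u$ for $u\le\frac12$. The
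bias is therefore at least $0.123u\ge\frac1{17}\min\set{1,\tau}$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

For $t>\tau$, choose pairs $(\cN_j,\cM_j)$ attaining the minima
$\phi_j(1/t)$. By Theorem~\ref{thm:main}, no strategy has bias above
$\min\set{1,7t}$ on these two sequences. This proves the upper bound.

For the lower bound, assume $\tau>0$ and put $r=1/\min\set{1,\tau}$. Then
$r\ge1$, and $\sum_j\phi_j(r)\ge1$ by \eqref{eq:iff}. Let $v_j$ be the probe that
Lemma~\ref{lem:sym} provides for $\fA_j,\fB_j$ and $r$. We also write
$v_j=1-a_j+\ii b_j$ for its value at the actual channel $\Psi_j$. The previous
test does not apply, because the unknown total phase may wind around the circle.
We use instead a superposition over many values of the mixing parameter.

Prepare a register in the state $K^{-1/2}\sum_{k=1}^K\ket k$. Draw
$\xi_1,\ldots,\xi_n$ independently and uniformly from $\set{1,\ldots,2K}$.
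Controlled on the register value $k$, set the $j$th qubit to $1$ if $\xi_j\le k$,
and leave it at $0$ otherwise. Send the qubits through the channels $\cD_{v_j}$
in parallel, and then undo the controlled operation, which returns every qubit
to $0$. For $k>l$, the entry $\kb kl$ of the register has been multiplied by
$\prod_{j:\,l<\xi_j\le k}v_j$. Averaged over $\xi$, the state of the register is
thus given by
\[
\rho_{kl}=\frac1K\,F\Big(\frac{k-l}{2K}\Big)\quad(k\ge l),
\qquad F(p)=\prod_{j=1}^n(1-p+pv_j).
\]

Let $O$ be the Hermitian matrix with zero diagonal and
$O_{lk}=1/(\pi\ii(k-l))$ for $k\ne l$. It is a Toeplitz matrix whose symbol is,
up to sign, $\frac2\pi\sum_{m\ge1}\frac{\sin m\alpha}m=1-\frac\alpha\pi$ on
$(0,2\pi)$. Hence its operator norm is at most $1$. The measurement
$\frac12(I\pm O)$ gives the expected answer
\[
S=\tr O\rho=\frac2\pi\sum_{m=1}^{K-1}\frac{1-m/K}m\,\im F\Big(\frac m{2K}\Big).
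\]
This is a Riemann sum for
\begin{equation}\label{eq:I}
\mathcal{I}=\frac2\pi\int_0^{1/2}\frac{1-2p}p\,\im F(p)\dd p .
\end{equation}
The integrand is a polynomial whose degree and coefficients are bounded in terms
of $n$ alone. So $S\to\mathcal I$ as $K\to\infty$, uniformly over the channels.

Suppose that $\Psi_j\in\fA_j$ for all $j$. By Lemma~\ref{lem:sym}, we have
$b_j\ge0$, $0\le a_j\le\min\set{1,2rb_j}$ and $\sum_jb_j\ge1/(3r)$.
Lemma~\ref{lem:int} in the appendix then gives $\mathcal I\ge1/(170r)$. If
$\Psi_j\in\fB_j$ for all $j$, the same lemma applied to $\bar v_j$ gives
$\mathcal I\le-1/(170r)$. For $K$ large enough, the strategy has uniform bias
$1/(200r)$. \qed

\medskip
To obtain \eqref{eq:lecam}, note that a uniform bias is inherited by mixtures, so
the left-hand side is at least $\frac1{200}\min\set{1,\tau}$. The first paragraph
of the proof bounds the minimum on the right-hand side by $7\min\set{1,\tau}$.

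\subsection{Proof of Theorem~\ref{thm:query}}

Write $\phi=\phi_{\fA,\fB}$. It is positive on $(0,\infty)$ by compactness and
Lemma~\ref{lem:profile}(a).

Suppose that a general strategy succeeds with $n$ uses. Apply
Theorem~\ref{thm:main} to $n$ copies of a pair attaining $\phi(1/\beta)$. For this
pair $\tau\ge\beta/7$, so \eqref{eq:iff} and Lemma~\ref{lem:profile}(b) give
\begin{equation}\label{eq:nlow}
49\,n\,\phi(1/\beta)\ge1 .
\end{equation}

Conversely, let $t=\min\set{1,200\beta}$ and $n=\lceil1/\phi(1/t)\rceil$. Since
$1\le t/\beta\le200$, Lemma~\ref{lem:profile}(b) gives
$n\le\lceil200^2/\phi(1/\beta)\rceil$. By \eqref{eq:iff} and
Theorem~\ref{thm:convex}, a parallel strategy with $n$ uses has uniform bias
$t/200=\min\set{\beta,1/200}$. If $\beta>1/200$, a majority vote over a constant
number of independent copies raises the uniform bias to $1/2$. The copies can be
run in parallel. This proves the first claim.

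For the second claim, use $2\phi(1)\le\phi(2)\le4\phi(1)$ and $\phi(1)\le1$,
together with the identity $\cE-\ii\Delta=\frac{1-\ii}2(\cN+\ii\cM)$. For the
third, a majority vote over $O(\log(1/\eps))$ copies reduces the error from $1/4$
to $\eps$, and
$n_{\mathrm{par}}(\frac12)\asymp n_{\mathrm{gen}}(\frac12)\le
n_{\mathrm{gen}}(1-2\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

We may assume that $f$ is not constant on $\fC$. Put
\[
\omega(\eps)=\max\set{f(\cN)-f(\cM):\ \cN,\cM\in\fC,\ h(\cN,\cM)\le\eps}.
\]
The function $h$ is jointly convex, is at most $1$, and vanishes exactly on the
diagonal. Hence $\omega$ is concave and nondecreasing, $\omega(0)=0$, and
$\omega>0$ on $(0,\infty)$. In particular,
$\omega(\gamma\eps)\le\gamma\omega(\eps)$ for $\gamma\ge1$.

By \eqref{eq:nlow} with $\beta=\frac12$, no general strategy with $n$ uses
distinguishes a pair with $h\le1/(200n)$ with success probability $3/4$.
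Therefore $R_n\ge\frac12\omega(1/(200n))\ge\omega(1/n)/400$.

For the upper bound, fix a real $m>0$ and put $d_k=2(3/2)^k\omega(1/m)$. We run
stages $k=k_0,k_0-1,\ldots,0$. Stage $k$ starts with an interval $[x,x+3d_k]$,
and $k_0$ is chosen so large that the first interval can be taken to contain
$f(\fC)$. At stage $k$, test
\[
\fA=\set{\Psi\in\fC:f(\Psi)\ge x+2d_k}
\quad\text{against}\quad
\fB=\set{\Psi\in\fC:f(\Psi)\le x+d_k},
\]
and discard the outer third of the interval that corresponds to the rejected
set. If one of the sets is empty, reject it without using the channel. The
remaining interval has length $2d_k=3d_{k-1}$.

Every pair in $\fA\times\fB$ has $\omega(h)\ge d_k$, and so $h\ge2(3/2)^k/m$ by
concavity. By Theorem~\ref{thm:query}, the bound $h\le1$, and a majority vote,
the test at stage $k$ can be run with error $2^{-k-3}$ using
$O\big((k+1)(2/3)^km\big)$ uses. The total is at most $C_0m$ for a universal
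$C_0\ge1$. With probability at least $3/4$, the value $f(\Psi)$ is never
discarded. The midpoint of the final interval is then within
$d_0=2\omega(1/m)$ of it. Taking $m=n/C_0$ gives $R_n\le2C_0\,\omega(1/n)$ with an
adaptive strategy. \qed

\appendix
\section{Auxiliary lemma}

\begin{lemma}\label{lem:int}
Let $r\ge1$, and let $v_j=1-a_j+\ii b_j$ satisfy $|v_j|\le1$, $b_j\ge0$ and
$0\le a_j\le\min\set{1,2rb_j}$. If $\sigma:=\sum_jb_j\ge1/(3r)$, then the
quantity $\mathcal I$ in \eqref{eq:I} is at least $1/(170r)$.
\end{lemma}
\begin{proof}
For $0\le p\le\frac12$, put
\[
q_j(p)=|1-pa_j+\ii pb_j|^2=1-2pa_j+p^2(a_j^2+b_j^2).
\]
The condition $|v_j|\le1$ says that $a_j^2+b_j^2\le2a_j$. So $q_j$ is
nonincreasing on $[0,\frac12]$, and $(1-p)^2\le q_j(p)\le1$. Write
$F=|F|\ee^{\ii\Theta}$, with $\Theta$ continuous and $\Theta(0)=0$. Then
\[
|F|=\prod_j\sqrt{q_j},\qquad\Theta'=\sum_j\frac{b_j}{q_j}.
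\]
Thus $|F|$ is nonincreasing, while $\Theta'$ is positive and nondecreasing.
Define
\[
W(p)=\frac{(1-2p)\,|F(p)|}{p\,\Theta'(p)} .
\]
Since $pW(p)$ is nonincreasing, $-W'(p)\ge W(p)/p\ge0$. The product
$W\cdot(1-\cos\Theta)$ is $O(p)$ as $p\to0$ and vanishes at $p=\frac12$.
Integration by parts therefore gives
\begin{equation}\label{eq:parts}
\frac\pi2\,\mathcal I=\int_0^{1/2}W\,\Theta'\sin\Theta\dd p
=\int_0^{1/2}(-W')(1-\cos\Theta)\dd p
\ge\int_0^{1/2}\frac Wp\,(1-\cos\Theta)\dd p .
\end{equation}

The last integrand is nonnegative, so we may restrict to
$p\le p_0:=1/(12r\sigma)\le\frac14$. On this range,
\[
1-2p\ge\frac12,\qquad
|F|\ge1-p\sum_ja_j\ge\frac56,\qquad
\sigma\le\Theta'\le\frac{16}9\sigma .
\]
Consequently $p\sigma\le\Theta\le\frac16$, and
$1-\cos\Theta\ge0.49\,p^2\sigma^2$. The last integrand in \eqref{eq:parts} is
then at least
\[
0.49\cdot\frac12\cdot\frac56\cdot\frac9{16}\,\sigma\ge\frac\sigma9 .
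\]
Hence $\mathcal I\ge\frac2\pi\cdot\frac{\sigma p_0}9=\frac1{54\pi r}\ge\frac1{170r}$.
\end{proof}

\end{document}
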